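# THE PRICE OF REACHABILITY: A SQUARE-ROOT SPECTRAL LAW FOR BUDGETED UPDATES UNDER DELAYED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model kept in service under drift may be allowed to rewrite only $K$ of its $M$ blocks per round, using labels that are $d$ rounds old. Earlier work bounds what one such update can repair. We determine what the best sequence of updates achieves. Consider linear regression with known covariance $\Sigma$, drift $\Delta$ and $n$ labels per round, noise variance $\sigma^2$, and one coordinate per block. The minimax time-averaged excess risk is at most a constant times

$$\lambda_{\max}(\Sigma)\,d^2\Delta^2+\Big(\frac{\sigma^2S\Delta}{n}\Big)^{2/3}+\Big(\frac{S\Delta}{\min(n,K)}\Big)^2,\qquad S=\operatorname{tr}\Sigma^{1/2}.$$

For every spectrum some covariance attains this order, and every covariance attains it up to logarithmic factors. No coherence or condition-number assumption is needed. In particular, one coordinate write per label is as good as full updating, up to a constant. When the target is observed, we find the sharp cost of every budget for arbitrary block sizes, and attain it at every round against adaptive drift. By contrast, refitting the selected blocks can lose an unbounded factor, whatever rule selects them.

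## 1 INTRODUCTION

A partial update leaves work for the next one. Frozen blocks fall further behind, and rewritten blocks become the starting point for later decisions. The operator of a long-running model therefore needs to know *how much error an update budget forces over time, and how large a budget makes that error negligible*.

Anonymous (2026) formulates maintenance as current risk over the models reachable from the deployed one. That paper proposes Drift-Decomposed Adaptation (DDA), which selects blocks and refits them. Under a coherence condition, it compares DDA with the oracle that makes the largest immediate risk reduction. The analysis concerns one round and takes the deployed model as given. Its budget gap is unavoidable in that round, but the size of the gap depends on all earlier updates.

Once those updates are optimized too, the answer takes a different form. The relevant complexity is the sum of the *square roots* of the covariance eigenvalues. Coherence and conditioning disappear, and the one-round oracle turns out to be a poor long-run benchmark.

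We make three contributions: **(i)** we characterize the minimax risk jointly in budget, delay, noise, and sample size, and identify the budget at which partial updating becomes as good as full updating; **(ii)** we determine the cost of the budget alone for every spectrum, with a deterministic policy that meets both the budget and the optimal error order in every round; and **(iii)** we prove that no block-selection rule can make refitting competitive with this optimum.

## 2 RELATED WORK

Three lines of work bear on the problem. **1. Partial updates and sparse control.** Partial-update filtering (Doğançay, 2008), online coordinate descent (Lin et al., 2022), and sparse-input control (Kondapi et al., 2025) give guarantees for particular update rules. Error feedback makes sparsification act like a delay of $M/K$ rounds (Stich & Karimireddy, 2020). In our setting that argument gives a budget cost of order $\lambda_{\max}(M\Delta/K)^2$. We replace $M\sqrt{\lambda_{\max}}$ by $\operatorname{tr}\Sigma^{1/2}$, which can stay bounded as $M\to\infty$, and prove lower bounds for all policies.

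**2. Estimation under drift.** The exponent $2/3$ is classical; see Cutler et al. (2023). Square-root matrix gains appear in the optimal tracking of random walks (Benveniste, 1987), and our estimator uses such a gain. Demidovich & Richtárik (2026) determine the stagewise minimax risk for full-rank batches up to a squared condition number. For isotropic features they also quantify a budget on optimizer calls. They allow changing covariances. We fix the feature law and average over time, and obtain universal constants under a budget on writes.

**3. Sparse approximation, scheduling, and balancing.** Our sparsification lemma is a form of Maurey's lemma (Pisier, 1981). Its proof uses volume sampling and its derandomization (Deshpande & Rademacher, 2010; Guruswami & Sinop, 2012), which Rodomanov & Kropotov (2020) applied to coordinate descent. The trace of a square-root Hessian also occurs in accelerated zeroth-order optimization (Yue et al., 2023), where iterates move densely. One lower bound adapts the interval counting of age-of-information scheduling (Kadota et al., 2018). The every-round policy draws on Blackwell's (1956) projection strategy and on the role of curvature in balancing games (Kohn & Serfaty, 2006; Guillen & Kobzar, 2026).

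## 3 LONG-RUN RISK AND THE REACHABLE TRAJECTORIES

**Notation.** We write $|x|$ for the Euclidean norm and $\|x\|_P^2=x^\top Px$. The symbols $\lesssim$ and $\asymp$ hide universal constants. The matrix $\Sigma\succ0$ is $p\times p$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Put

$$s_j=\sqrt{\lambda_j},\qquad S=\sum_{j\le p}s_j,\qquad S_M=\sum_{j\le M}s_j .$$

### 3.1 Moving Target and Feasible Updates

The $p$ coordinates are partitioned into $M$ nonempty blocks of size at most $b$. A vector is *$K$-sparse* if it is supported on at most $K\ge1$ blocks. The target $\theta_t^\star$ and the deployed model $\theta_t$ both start at $0$. Write

$$v_t=\theta_t^\star-\theta_{t-1}^\star,\qquad z_t=\theta_t-\theta_{t-1},\qquad e_t=\theta_t^\star-\theta_t .$$

A deployed trajectory is *feasible* if every $z_t$ is $K$-sparse. Under squared loss, its excess current risk is $\|e_t\|_\Sigma^2$.

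### 3.2 Delayed Labels and Minimax Risk

Round $t$ generates $n$ independent pairs with $X\sim N(0,\Sigma)$ and $Y=\langle\theta_t^\star,X\rangle+N(0,\sigma^2)$. A policy may randomize and knows $\Sigma$, $\sigma\ge0$, and $\Delta>0$. It chooses $\theta_t$ from the data of rounds at most $t-d$, where $d\ge1$. Define

$$\mathcal R_K(\Sigma)=\limsup_{T\to\infty}\ \inf_{\text{feasible policies}}\ \sup_{|v_1|,\dots,|v_T|\le\Delta}\ \frac1T\sum_{t=1}^T\mathbb E\|e_t\|_\Sigma^2 .$$

Thus $\mathcal R_M$ is the minimax risk with full updates.

### 3.3 The Spectral Scale of a Budget

**Definition 1 (Reachability scale).** *Let $\psi(x)=(x+x^2)/(1+x+x^2)$. For $K<M$, let $\tau_K>0$ be the unique solution of*

$$\sum_{j=1}^M\psi(s_j/\tau_K)=K-\tfrac12 .\tag{1}$$

Informally, keeping the error near $\tau\Delta$ takes $\psi(s_j/\tau)$ updates per round for eigendirection $j$. Since $\psi(x)\le x$ always, and $\psi(x)\ge2x/3$ on $[0,1]$,

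$$\tau_K\le\frac{2S_M}{K},\qquad \max(\tau_K,s_1)\ge\frac{2S_M}{3K}.\tag{2}$$

## 4 FROM THE SPECTRAL LAW TO AN OPTIMAL POLICY

We first state the full law, then isolate the cost of the budget, and finally assemble the policy.

### 4.1 Minimax Risk and the Critical Budget

**Theorem 1 (Square-root spectral law).** *Let $\ell=b+\log(\mathrm eM/K)$ and*

$$F=\lambda_1d^2\Delta^2+\Big(\frac{\sigma^2S\Delta}{n}\Big)^{2/3}+\Big(\frac{S\Delta}{n}\Big)^2 .$$

*(a) For every $\Sigma$, $\ \mathcal R_M(\Sigma)\asymp F$.*

*(b) For every $\Sigma$, partition, and $K<M$,*

$$F+\Big(\frac{S\Delta}{K\ell}\Big)^2\ \lesssim\ \mathcal R_K(\Sigma)\ \lesssim\ F+\Big(\frac{S_M\Delta}{K}\Big)^2 .$$

*(c) For every spectrum, partition, and $K<M$, some $\Sigma$ with that spectrum satisfies $\mathcal R_K(\Sigma)\asymp F+(S_M\Delta/K)^2$.*

For scalar blocks $S_M=S$. The eigenvectors, and hence all feature correlations compatible with the spectrum, then affect the risk by at most $O(\log^2(\mathrm eM/K))$.

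**Corollary 1 (Critical budget).** *Let*

$$K_*=\min\Big\{n,\ \frac{S}{d\,s_1},\ \Big(\frac{nS^2\Delta^2}{\sigma^2}\Big)^{1/3}\Big\}.$$

*For every $\Sigma$, $K\ge K_*$ implies $\mathcal R_K\asymp\mathcal R_M$. Conversely, $\mathcal R_K/\mathcal R_M\gtrsim(K_*/(K\ell))^2$ for $K<M$.*

This follows from Theorem 1 because $F\asymp(S\Delta/K_*)^2$. Since $K_*\le n$, a learner that receives one label per round needs to rewrite only one coordinate per round, in any dimension.

### 4.2 The Cost of the Budget Alone

In this subsection $K<M$, and the policy sees $\theta_t^\star$ before choosing $\theta_t$. The basic operation replaces a dense move by a sparse one that makes the same progress in the intended direction.

**Lemma 1 (Sparse update with orthogonal error).** *Let $P\succ0$ have decreasing eigenvalues $\lambda_j(P)$, and suppose $\nu>0$ satisfies*

$$\sum_{j=1}^M\frac{3\lambda_j(P)}{\nu+3\lambda_j(P)}\le K-\tfrac12 .\tag{3}$$

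*For every $u$ there is a $K$-sparse $z$ with $\langle u-z,u\rangle=0$ and $\|u-z\|_P^2\le\nu|u|^2$. It can be found deterministically in polynomially many arithmetic operations.*

**Theorem 2 (Cumulative tracking).** *Let $\nu=9\tau_K^2$. Let $Q\succ0$ commute with $\Sigma$ and solve $Q^2+Q\Sigma=\nu\Sigma$. Then $P=Q+\Sigma$ satisfies (3). Choose $z_t$ by applying Lemma 1 to $u_t=Q(\theta_t^\star-\theta_{t-1})/\nu$. For every target path and every $T$,*

$$\sum_{t=1}^T\|e_t\|_\Sigma^2\le36\,\tau_K^2\sum_{t=1}^T|v_t|^2 .$$

This policy needs no drift bound. Its guarantee does, however, permit occasional rounds with large risk. The next result excludes them.

**Theorem 3 (Tracking at every round).** *Given $\Delta$, there is a deterministic feasible online policy such that, on every path with $|v_t|\le\Delta$,*

$$\|e_t\|_\Sigma\le C\tau_K\Delta\qquad\text{for all }t\ge1 .$$

*The path may be chosen adaptively. One may take $C=10^6$.*

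The proof keeps the error near a Minkowski sum of balls, two for each eigenvalue scale. It changes the metric $P$ with the current error. The bound has no logarithm in the horizon, dimension, or condition number.

**Theorem 4 (Sharpness for every spectrum and budget).** *For every spectrum and partition, there are a matrix $\Sigma$ with that spectrum and a unit vector $w$ such that, on the path $\theta_t^\star=t\Delta w$,*

$$\inf_{\text{feasible trajectories}}\ \frac1T\sum_{t=1}^T\|e_t\|_\Sigma^2\ge(1-o(1))\frac{\tau_K^2\Delta^2}{324}\qquad(T\to\infty).$$

Hence $\tau_K\Delta$ is the optimal error order in the worst case over eigenbases. It is the same for the average error of a planner who knows the whole path and for the maximum error of an online policy.

### 4.3 Estimation and Deployment

A noisy estimate can move much faster than the target. We therefore smooth it before tracking it. Put

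$$H=\Sigma^{1/2},\qquad \tau=\max\Big\{s_1,\ \Big(\frac{\sigma^2S}{n\Delta^2}\Big)^{1/3},\ \frac{12S}{n}\Big\},\qquad \Omega=H/\tau .\tag{4}$$

**Algorithm 1** Budgeted tracking from delayed labels

All sequences are zero at nonpositive indices. In round $t>d$, let $r=t-d$.

1. **Estimate.** Set $\hat\theta_r=\hat\theta_{r-1}+\frac1{n\tau}H^{-1}\sum_{i\le n}X_{r,i}\big(Y_{r,i}-\langle\hat\theta_{r-1},X_{r,i}\rangle\big)$.
2. **Smooth.** Set $\bar\theta_r=\bar\theta_{r-1}+\Omega(\hat\theta_{r-1}-\bar\theta_{r-1})$.
3. **Deploy.** Make the update of Theorem 2 with $\bar\theta_r$ in place of $\theta_t^\star$. If $K=M$, deploy $\bar\theta_r$.

This algorithm attains the upper bounds in Theorem 1.

## 5 REFITTING AND THE BOUNDARIES OF THE LAW

### 5.1 No Routing Rule Rescues Refitting

Call an update *non-overshooting* if $\langle z_t,\Sigma e_t\rangle\ge0$. Equivalently, current risk does not increase anywhere along the segment from $\theta_{t-1}$ to $\theta_t$. Exact population refitting of any block set has this property. So do refitting with a ridge penalty centered at $\theta_{t-1}$ and block gradient steps no longer than the inverse block curvature.

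**Theorem 5 (Lower bound for every router).** *Let $\Sigma w=\lambda w$ with $|w|=1$, and let*

$$\gamma=\min\{\|z-w\|_\Sigma^2:\ z\text{ is }K\text{-sparse},\ \langle z,w\rangle=1\}.$$

*On the path $\theta_t^\star=t\Delta w$, every feasible non-overshooting trajectory satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|e_t\|_\Sigma^2\ge\frac{\gamma^2\Delta^2}{4\lambda}.$$

Take scalar blocks, $w=\mathbf 1/\sqrt M$, and $\Sigma=I-(1-\varepsilon)ww^\top$ with $0<\varepsilon<1$. These features have a nearly constant sum. Here $\gamma=M/K-1$, so the two average risks compare as follows:

$$\text{any refitting policy}\ \ge\ \frac{(M/K-1)^2\Delta^2}{4\varepsilon},\qquad\quad \text{Theorem 2}\ \le\ \frac{144M^2\Delta^2}{K^2}.$$

The ratio diverges as $\varepsilon\to0$, already for $M=2$ and $K=1$. The lower bound covers the joint-gain oracle of Anonymous (2026). Yet the features have equal variances and coherence at most $1/(M-1)$. That paper's one-round comparison factor is therefore at least $(M-K)/(M+K-2)$, which is close to one when $K\ll M$.

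A near-optimal policy on this example must move blocks past their refitted values. This is a tracking counterpart of the advantage of over-relaxation over Gauss–Seidel iteration (Young, 1954).

### 5.2 Scope

Theorems 2 and 3 apply to any losses whose excess risk is at most $\|\theta-\theta_t^\star\|_\Sigma^2$. This includes changing covariances $\Sigma_t\preceq\Sigma$. Theorem 1 assumes a fixed, known feature law and known $\sigma$ and $\Delta$, and it concerns average risk. The budget counts writes to the deployed model at equal cost per block. Algorithm 1 keeps dense auxiliary vectors, so we claim no saving in computation. For an individual $\Sigma$, the gap in Theorem 1(b) remains.

## 6 DISCUSSION AND CONCLUSION

Over a long run, an update budget is a rate, and it can be compared directly with the rate $K_*$ at which useful information arrives. For scalar blocks and the worst eigenbasis, the root-mean-square error is of order $\Delta\operatorname{tr}\Sigma^{1/2}/\min(K,K_*)$. Reaching this error requires choosing the written values with later rounds in mind. Better block selection alone is insufficient.

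# APPENDIX

## A PROOF MAP AND FULL PROOFS

**Proof map.** Lemma 1 gives Theorems 2 and 3. Theorems 4 and 5 use straight-line drift. Theorem 2 and an estimation bound give the upper bounds of Theorem 1. Its lower bounds follow from Theorem 4 and a family of random paths.

### A.1 Proof of Lemma 1

If $u$ is $K$-sparse, take $z=u$. Otherwise scale so that $|u|=1$. In each block choose a unit vector parallel to the component of $u$, arbitrarily if that component vanishes. Restrict $P$ to the span of these $M$ orthonormal vectors. By Cauchy interlacing, (3) still holds. We may thus assume $p=M$ with scalar blocks.

Let $A=(I-uu^\top)P(I-uu^\top)$. Its kernel is spanned by $u$, and its positive eigenvalues satisfy $a_j\le\lambda_j(P)$ for $j<M$. If $\langle z,u\rangle=1$, then $\|z-u\|_P^2=z^\top Az$. Since $u$ is not $K$-sparse, $A_{JJ}\succ0$ whenever $|J|=K$.

Let $E_k$ be the $k$th elementary symmetric polynomial of $a_1,\dots,a_{M-1}$. We claim that $E_K\le\nu E_{K-1}$. Let $N$ be a sum of independent Bernoulli variables with means $3a_j/(\nu+3a_j)$. Then $\Pr(N=k)\propto(3/\nu)^kE_k$, which is log-concave in $k$ by Newton's inequalities.

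If the claim fails, then $\rho=\Pr(N=K)/\Pr(N=K-1)>3$. Log-concavity gives $\Pr(N\le K-i)\le\rho^{-i}$. Hence

$$K-\mathbb EN\le\sum_{i\ge1}\Pr(N\le K-i)\le\frac1{\rho-1}<\frac12,$$

contradicting (3).

For $|J|=K$, define

$$\phi(J)=\det A_{JJ}-\nu\big[\det(A+uu^\top)_{JJ}-\det A_{JJ}\big]=\det A_{JJ}\,\big(1-\nu\,u_J^\top A_{JJ}^{-1}u_J\big).$$

The eigenvalues of $A+uu^\top$ are the $a_j$ and $1$. Summing principal minors gives $\sum_J\phi(J)=E_K-\nu E_{K-1}\le0$. Choose $J$ with $\phi(J)\le0$, and let $z$ be supported on $J$ with

$$z_J=\frac{A_{JJ}^{-1}u_J}{u_J^\top A_{JJ}^{-1}u_J}.$$

Then $\langle z,u\rangle=1$ and $z^\top Az\le\nu$.

To find $J$, decide membership one index at a time, keeping the sum of $\phi$ over the remaining candidates nonpositive. For a matrix $X$, the sum of $\det X_{JJ}$ over $J_0\subseteq J\subseteq J_1$ with $|J|=K$ is the coefficient of $x^{|J_1|-K}$ in $\det\big(X_{J_1J_1}+x\operatorname{diag}(\mathbf 1_{J_1\setminus J_0})\big)$. Polynomial interpolation computes it. ∎

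### A.2 Proof of Theorem 2

Put $x_j=s_j/\tau_K$. Since $Q^2\preceq\nu\Sigma$ and the matrices commute, $\lambda_j(P)\le3\tau_Ks_j+s_j^2$. Thus $3\lambda_j(P)/\nu\le x_j+x_j^2$, and (1) implies (3).

Let $y=e_{t-1}+v_t$ and $u=Qy/\nu$. The equation for $Q$ gives $Q(P+\nu I)=\nu P$, so $P(y-u)=\nu u$. In the decomposition $e_t=(y-u)+(u-z_t)$, the two terms are therefore $P$-orthogonal. Hence

$$\|e_t\|_Q^2+\|e_t\|_\Sigma^2=\|e_t\|_P^2\le\nu\langle u,y-u\rangle+\nu|u|^2=\|y\|_Q^2 .$$

Young's inequality and the identity $Q\Sigma^{-1}Q+Q=\nu I$ give

$$\|y\|_Q^2\le\|e_{t-1}\|_Q^2+\tfrac12\|e_{t-1}\|_\Sigma^2+v_t^\top(2Q\Sigma^{-1}Q+Q)v_t\le\|e_{t-1}\|_Q^2+\tfrac12\|e_{t-1}\|_\Sigma^2+2\nu|v_t|^2 .$$

Summing from $e_0=0$ yields $\sum_t\|e_t\|_\Sigma^2\le4\nu\sum_t|v_t|^2$. ∎

### A.3 Proof of Theorem 3

Rescale so that $\Delta=1$ and $\tau_K=1/18$. Set $\Lambda=4000$.

**Step 1: the invariant set.** Let $V_0$ be spanned by the eigenvectors with $s_j>1$. For $1\le l\le L$, let $V_l$ be spanned by those with $4^{-l}<s_j\le4^{1-l}$, where $L\ge1$ is large enough to exhaust the spectrum. Put $V_{\ge l}=\bigoplus_{k\ge l}V_k$. We drop time indices. For $x\in\{e,y,w,\xi\}$, the symbols $x_l$ and $x_{\ge l}$ denote orthogonal projections. Sums over $l$ run from $1$ to $L$.

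Define

$$k_0=\min(\dim V_0,M),\qquad m=M-k_0,\qquad m_l=\min(\dim V_l,m),\qquad B=\sum_{k_0<j\le M}s_j .$$

We have $\sum_lm_l4^{-l}\le7B/3$. This is trivial if $m=0$. Otherwise, the groups preceding the one that contains $s_M$ contribute at most $B$, and the remaining groups contribute at most $\frac43ms_M\le\frac43B$. Set

$$q_l=\frac{m_l4^{-l}}{1+B}+4^{-l},\qquad r_l=\Lambda4^l\sqrt{q_l},\qquad\rho_l=\Lambda2^l .$$

Then $\sum_lq_l\le8/3$ and $r_l\ge\Lambda2^l$. With $\mathbb B(V)$ the unit ball of $V$, let

$$\mathcal C=\sum_lr_l\,\mathbb B(V_l)+\sum_l\rho_l\,\mathbb B(V_{\ge l}).$$

Every point of $\mathcal C$ has $\Sigma$-norm at most $4\Lambda\sqrt{8/3}+4\Lambda$. Here we use orthogonality for the first sum and the triangle inequality for the second. We will maintain

$$\|e_0\|_\Sigma\le1,\qquad\operatorname{dist}(e_{\ge1},\mathcal C)\le1,\tag{5}$$

where the distance is Euclidean. This holds initially and implies $\|e\|_\Sigma\le11\Lambda\le10^6\tau_K$.

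Assume (5), and let $y$ be the error after the next drift. Then $|y_0|\le2$ and $\operatorname{dist}(y_{\ge1},\mathcal C)\le2$.

**Step 2: the dense move.** We claim that

$$y_{\ge1}=3w+\sum_la_l+\sum_lb_l,\qquad|a_l|\le r_l,\quad|b_l|\le\rho_l,\tag{6}$$

where $w\in V_{\ge1}$ is a unit vector, $a_l$ is a nonnegative multiple of $w_l$, and $b_l$ is a multiple of $w_{\ge l}$. If $V_{\ge1}=\{0\}$, take all these vectors to be zero; the remaining steps still apply.

Let $(V,r)$ range over the $2L$ balls defining $\mathcal C$, and choose $\epsilon>0$ with $\epsilon\sum r=3$. Let $x\in V_{\ge1}$ minimize

$$\tfrac12|x|^2-\langle y,x\rangle+\sum_{(V,r)}r\sqrt{\epsilon^2+|x_V|^2},$$

where $x_V$ is the projection onto $V$. Stationarity gives

$$y_{\ge1}=x+\sum_{(V,r)}\frac{r\,x_V}{\sqrt{\epsilon^2+|x_V|^2}}.$$

Take the inner product with $x$. Using $t^2/\sqrt{\epsilon^2+t^2}\ge t-\epsilon$ and $\langle y,x\rangle\le2|x|+\sum r|x_V|$, we get $|x|^2\le2|x|+3$. Thus $|x|\le3$.

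Write $x=|x|w$ with $w$ a unit vector, and call the summands $a_l$ and $b_l$. Finally subtract $(3-|x|)w$ from $b_1$. Its coefficient along $w$ stays in $[-3,\rho_1]$, which proves (6).

Our dense move is $u=y_0+3w$. It satisfies $|u|^2\le13$.

**Step 3: the metric.** Put $f_l=w_l/|w_l|$, or $f_l=0$ if $w_l=0$. Let $W=\operatorname{span}\{f_l\}$, and let $\Pi_l$ project onto $W\cap V_{\ge l}\cap w^\perp$, with $\Pi_{L+1}=0$. These subspaces are nested, and their dimension drops by at most one at each step. Hence

$$R=\sum_l2^{-l}(\Pi_l-\Pi_{l+1})$$

is positive semidefinite, vanishes on $W^\perp$, and has trace at most $1$. Define

$$\beta_l=|w_l|+\|f_l\|_R+2^{-l}.$$

Since $\sum_l\|f_l\|_R^2=\operatorname{tr}R\le1$, we have $\sum_l\beta_l^2\le9$. Define $P\succ0$ by

$$\|\xi\|_P^2=\|\xi_0\|_\Sigma^2+\sum_l\frac{\beta_l}{r_l}|\xi_l|^2+\frac1\Lambda\|\xi\|_R^2 .$$

We verify (3) with $\nu=1/52$. The matrix $P$ preserves $V_0$ and $V_{\ge1}$. Its eigenvalues exceed $1$ on the first space and are below $1$ on the second. Its top $M$ eigenvalues are therefore $\lambda_1,\dots,\lambda_{k_0}$ and the top $m$ eigenvalues on $V_{\ge1}$. By Ky Fan's inequality and Cauchy–Schwarz, the latter sum to at most

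$$\sum_l\frac{m_l\beta_l}{r_l}+\frac1\Lambda\le\frac{1+B}{\Lambda}\sum_l\beta_l\sqrt{q_l}+\frac1\Lambda\le\frac{6(1+B)}{\Lambda}.$$

Their contribution to (3) is at most $156\cdot6(1+B)/\Lambda\le(1+B)/4$.

Put $A=\sum_{j\le k_0}(1-\psi(18s_j))$ and $B'=\sum_{k_0<j\le M}\psi(18s_j)$. Equation (1) reads $k_0-A+B'=K-\frac12$. Since $k_0$ and $K$ are integers, $A+B'\ge\frac12$. Also $B'\ge2B/3$. Together these give $(1+B)/4\le A+B'$.

For $s\ge1$ we have $1/(1+156s^2)\ge2(1-\psi(18s))$. So the first $k_0$ eigenvalues contribute at most $k_0-2A$. The left side of (3) is thus at most $k_0-2A+(A+B')=K-\frac12$.

The policy deploys the vector $z$ given by Lemma 1. With $\xi=u-z$, the new error $e$ satisfies

$$e=\xi+\sum_la_l+\sum_lb_l,\qquad\xi\perp u,\qquad\|\xi\|_P^2\le\tfrac14 .$$

In particular $|\xi_0|\le\|\xi_0\|_\Sigma\le\frac12$, which gives the first part of (5).

**Step 4: absorbing the error within each scale.** Write $\xi_l=\alpha_lf_l+\eta_l$ with $\eta_l\perp f_l$. Then $|\eta_l|^2\le r_l/\beta_l\le r_l^2$. Set

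$$\delta_l=\min\{|a_l|,\ |\eta_l|^2/r_l\},\qquad a_l'=a_l-\delta_lf_l+\eta_l .$$

If $\delta_l=|a_l|$, then $|a_l'|=|\eta_l|\le r_l$. Otherwise $|a_l'|^2\le(r_l-\delta_l)^2+r_l\delta_l\le r_l^2$. So $a_l'\in r_l\mathbb B(V_l)$ in both cases. Moreover $\sum_l\beta_l\delta_l\le\frac14$, and

$$e_{\ge1}=\sum_la_l'+\sum_lb_l+g,\qquad g=\sum_l(\alpha_l+\delta_l)f_l\in W .$$

**Step 5: absorbing the error across scales.** From $\xi\perp u$ we get $|\langle\xi,w\rangle|=|\langle\xi_0,y_0\rangle|/3\le\frac13$. Therefore

$$|\langle g,w\rangle|\le\tfrac13+\sum_l\delta_l|w_l|\le\tfrac7{12},\qquad\|g\|_R\le\|\xi\|_R+\sum_l\delta_l\|f_l\|_R\le\tfrac12\sqrt\Lambda+\tfrac14 .$$

Decompose $g=\langle g,w\rangle w+\sum_l\zeta_l$, where $\zeta_l=(\Pi_l-\Pi_{l+1})g$. Each $\zeta_l$ lies in $V_{\ge l}\cap w^\perp$, so it is orthogonal to $b_l$. The distance from $b_l+\zeta_l$ to $\rho_l\mathbb B(V_{\ge l})$ is then at most $\sqrt{\rho_l^2+|\zeta_l|^2}-\rho_l\le|\zeta_l|^2/(2\rho_l)$. Summing,

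$$\operatorname{dist}(e_{\ge1},\mathcal C)\le\frac7{12}+\frac{\|g\|_R^2}{2\Lambda}<1 .$$

This restores (5). ∎

### A.4 Proof of Theorem 4

We first record a fact about the path $\theta_t^\star=t\Delta w$. When proving a lower bound, we may restrict to trajectories whose average risk is at most the claimed constant. For these, $|e_T|=O(\sqrt T)$ because $\Sigma\succ0$. By Cauchy–Schwarz, uniformly over such trajectories,

$$\sum_{t\le T}\langle z_t,w\rangle^2\ge\frac{(T\Delta-\langle e_T,w\rangle)^2}{T}=(1-o(1))\,T\Delta^2 .\tag{7}$$

For $j\le M$, put

$$x_j=s_j/\tau_K,\qquad q_j=\min(1,3x_j),\qquad h_j=\min\{3x_j,(3x_j)^{-2}\}.$$

Then $q_j^3/\lambda_j=9h_j/\tau_K^2$. Also $q_j-\psi(x_j)\ge\frac23h_j$. For $x_j\le\frac13$ this follows from $\psi(x)\le x$, and otherwise from $1+x_j+x_j^2\le13x_j^2$. Hence

$$D:=\sum_jq_j-K+\tfrac12=\sum_j\big(q_j-\psi(x_j)\big)\ge\tfrac23\sum_jh_j .$$

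**Case 1: $D\ge1$.** Take $\Sigma$ diagonal, with $\lambda_1,\dots,\lambda_M$ on coordinates in distinct blocks. Support $w$ on these coordinates and set

$$\lambda_jw_j^2\Delta^2=12\mu q_j^3,\qquad\mu=\frac{\tau_K^2\Delta^2}{108\sum_jh_j}.$$

This choice gives $|w|=1$.

Split $\{1,\dots,T\}$ into maximal runs on which deployed coordinate $j$ is constant. Whatever its value, a run of length $k$ costs at least $\lambda_jw_j^2\Delta^2k(k^2-1)/12=\mu q_j^3k(k^2-1)$.

For $q\in[0,1]$ and integers $k\ge1$, we have $q^3k(k^2-1)\ge qk-1$. This is clear if $qk\le1$. Otherwise $k\ge2$, and the left side is at least $\frac34(qk)^3\ge\frac34(qk)^2\ge qk-1$.

The $M$ coordinates have at most $M+KT$ runs in total. The total cost is therefore at least $\mu\,[T(\sum_jq_j-K)-M]$. Finally, $\sum_jq_j-K=D-\frac12\ge D/2\ge\frac13\sum_jh_j$, which gives the claim.

**Case 2: $D<1$.** Let $r=\#\{j\le M:x_j>\frac13\}$, $A=\sum_{j\le r}(1-\psi(x_j))$, and $B=\sum_{r<j\le M}\psi(x_j)$. Then $A+2B\le D<1$ and $r=K-\frac12+A-B$. These force $r=K$. Consequently

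$$h:=\sum_{j\le K}\lambda_j^{-1}=\frac9{\tau_K^2}\sum_{j\le K}h_j\le\frac{27}{2\tau_K^2}.$$

Choose $K+1$ coordinates in distinct blocks. On their span, let $G$ have eigenvalues $\lambda_1,\dots,\lambda_K,0$, unit kernel vector $w$, and pseudoinverse $G^+$. The symmetric matrix $G^+-hww^\top$ has trace zero, so it has zero diagonal in some orthonormal basis. Rotate $G$ and $w$ so that this is the coordinate basis. Then $G^+_{jj}=hw_j^2$ for each $j$, and $w_j\ne0$ because $G^++ww^\top\succ0$.

Let $\Sigma=G+\lambda_{K+1}ww^\top$ on this span, with the remaining eigenvalues on the other coordinates. Extend $G$ and $w$ by zero.

A $K$-sparse $z$ vanishes at one of the $K+1$ coordinates, say $j$. Its projection onto the range of $G$ then has $j$th entry $-\langle z,w\rangle w_j$. Cauchy–Schwarz gives $\langle z,w\rangle^2w_j^2\le G^+_{jj}\|z\|_G^2$, that is, $\|z\|_G^2\ge\langle z,w\rangle^2/h$.

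Since $Gw=0$ and $G\preceq\Sigma$, we have $\|z_t\|_G\le\|e_{t-1}\|_\Sigma+\|e_t\|_\Sigma$. By (7),

$$\frac1T\sum_t\|e_t\|_\Sigma^2\ge\frac1{4T}\sum_t\|z_t\|_G^2\ge(1-o(1))\frac{\Delta^2}{4h}\ge(1-o(1))\frac{\tau_K^2\Delta^2}{54}.\qquad∎$$

### A.5 Proof of Theorem 5

Because $w$ is an eigenvector, every $K$-sparse $z$ satisfies $\|z\|_\Sigma^2\ge(\lambda+\gamma)\langle z,w\rangle^2$. Take squared $\Sigma$-norms in $e_{t-1}+\Delta w=e_t+z_t$. Non-overshooting gives

$$\|e_{t-1}\|_\Sigma^2+2\lambda\Delta\langle e_{t-1},w\rangle+\lambda\Delta^2\ge\|e_t\|_\Sigma^2+(\lambda+\gamma)\langle z_t,w\rangle^2 .$$

Summing and using (7), we get $T^{-1}\sum_t\langle e_{t-1},w\rangle\ge\gamma\Delta/(2\lambda)-o(1)$. The result follows from $\|e\|_\Sigma^2\ge\lambda\langle e,w\rangle^2$ and Jensen's inequality. ∎

### A.6 Upper Bounds in Theorem 1

Use the notation of (4), so that $0\prec\Omega\preceq I$. For a random sequence, write $[x]=(T^{-1}\sum_{t\le T}\mathbb E|x_t|^2)^{1/2}$.

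**Estimation.** Let $g_t=H(\theta_t^\star-\hat\theta_{t-1})$ and $h_t=H(\theta_t^\star-\hat\theta_t)$. Then

$$g_t=h_{t-1}+Hv_t,\qquad h_t=(I-\Omega)g_t-\Omega\,\omega_t .$$

Here $\omega_t$ is the centered average of $H^{-1}X(Y-\langle\hat\theta_{t-1},X\rangle)$ over round $t$. Given the past, it has mean zero and covariance at most $(\sigma^2+3|g_t|^2)I/n$. Since $\operatorname{tr}\Omega=S/\tau$, conditionally on the past,

$$\mathbb E\|h_t\|_{\Omega^{-1}}^2\le\|g_t\|_{\Omega^{-1}}^2-|g_t|^2+\frac{S(\sigma^2+3|g_t|^2)}{n\tau}\le\|g_t\|_{\Omega^{-1}}^2-\tfrac34|g_t|^2+\tau^2\Delta^2 .$$

By convexity,

$$\|g_t\|_{\Omega^{-1}}^2-\|h_{t-1}\|_{\Omega^{-1}}^2\le2\tau\langle g_t,v_t\rangle\le\tfrac14|g_t|^2+4\tau^2\Delta^2 .$$

Telescoping gives $[g]^2\le10\tau^2\Delta^2$, so $[g]\le4\tau\Delta$.

**Smoothing.** Let $k_t=H(\theta_t^\star-\bar\theta_{t-1})$. Then

$$k_{t+1}=(I-\Omega)k_t+\Omega(g_t+\tau v_{t+1}),\qquad\bar\theta_t-\bar\theta_{t-1}=(k_t-g_t)/\tau .$$

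In each eigendirection, the first recursion is a convolution with nonnegative weights of total mass at most one. Hence $[k]\le[g]+\tau\Delta\le5\tau\Delta$. The increments of $\bar\theta$ therefore have root-mean-square size at most $9\Delta$.

**Deployment.** Apply Theorem 2 pathwise to the sequence $\bar\theta_{t-d}$. Together with the identity

$$H(\theta_t^\star-\bar\theta_{t-d})=H(\theta_t^\star-\theta_{t-d+1}^\star)+k_{t-d+1},$$

this gives, for every $T$,

$$[He]\le(ds_1+5\tau+54\tau_K)\Delta .$$

The last term is absent when $K=M$. Now use $(ds_1+\tau)^2\Delta^2\lesssim F$ and (2). ∎

### A.7 Lower Bounds in Theorem 1

A *tent of half-length $L$* is the sequence $\min(k,2L-k)$, $0\le k\le2L$. Its sum of squares is $L(2L^2+1)/3$.

**Delay.** Along the top eigenvector, concatenate tents of half-length $d$ and slope $\Delta$, with independent uniform signs. At step $k\le d$ of a tent, the available data are independent of its sign. The expected risk is then at least $\lambda_1k^2\Delta^2$. Averaging gives

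$$\mathcal R_K\ge\mathcal R_M\ge\lambda_1d^2\Delta^2/6 .\tag{8}$$

**A family of random paths.** We next show that $\mathcal R_K\ge\tau^2\Delta^2/120$ for each

$$\tau\in\Big\{\frac{S}{100K\ell},\ \ \Big(\frac{\sigma^2S}{n\Delta^2}\Big)^{1/3},\ \ \frac S{10n}\Big\}.$$

The arguments for the last two values also apply when $K=M$. By (8), we may assume $\tau\ge s_1$.

Put $L_j=\lceil\tau/s_j\rceil$ and $N=\sum_{j\le p}1/L_j$, so that $N\ge S/(2\tau)$. Along eigenvector $j$, place $\lfloor T/(2L_j)\rfloor$ consecutive tents of half-length $L_j$. Normalize each tent in the inner product $\sum_{t\le T}x_t^\top\Sigma x_t'$. This yields orthonormal paths $\varphi_1,\dots,\varphi_D$, with $D=TN/2-O(1)$. A normalized tent in direction $j$ has squared slope at most $3/(2\tau^2L_j)$.

Draw $c$ uniformly from $[-1,1]^D$, and set

$$\theta^\star=\sqrt{\mathcal E}\sum_ic_i\varphi_i,\qquad\mathcal E=\frac{2\tau^2\Delta^2}{3N}.$$

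Every such path has speed at most $\Delta$, and $D\mathcal E/T\to\tau^2\Delta^2/3$. Let $\hat c_i$ be the inner product of the deployed trajectory with $\varphi_i$, divided by $\sqrt{\mathcal E}$. Bessel's inequality gives $\sum_t\|e_t\|_\Sigma^2\ge\mathcal E|c-\hat c|^2$. It remains to show that $\mathbb E|c-\hat c|^2\ge D/40$ for large $T$.

**Budget: $\tau=S/(100K\ell)$.** Here $D\ge24TK\ell$ for large $T$. Feasibility places $\hat c$ in a fixed union of at most $(\mathrm eM/K)^{KT}$ subspaces, each of dimension at most $KbT$. Let $\Pi$ project onto one of them, and let $g$ be an independent standard Gaussian vector. Hoeffding's lemma gives

$$\mathbb E\exp(|\Pi c|^2/4)=\mathbb E\exp(\langle g,\Pi c\rangle/\sqrt2)\le\mathbb E\exp(|\Pi g|^2/4)\le2^{KbT/2}.$$

Summing over subspaces and applying Jensen's inequality yields $\mathbb E\max_\Pi|\Pi c|^2\le4TK\ell$. Therefore

$$\mathbb E|c-\hat c|^2\ge D/3-4TK\ell\ge D/6 .$$

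For the other two values we use the Gaussian maximum-entropy bound. If $U\in\mathbb R^k$ has conditional differential entropy $\mathsf h(U\mid Z)\ge0$, then every estimate of $U$ from $Z$ has mean squared error at least $k/(2\pi\mathrm e)$. Note that $\mathsf h(c)=D\log2$.

**Noise: $\tau=(\sigma^2S/(n\Delta^2))^{1/3}$.** Here $\mathcal E\le4\sigma^2/(3n)$. Bound the mutual information by the mean Kullback–Leibler divergence from the data law with zero target:

$$I(c;\text{data})\le\frac{n\mathcal E\,\mathbb E|c|^2}{2\sigma^2}\le\frac{2D}9<D\log2 .$$

Thus $\mathsf h(c\mid\text{data})\ge0$, and $\mathbb E|c-\hat c|^2\ge D/(2\pi\mathrm e)$.

**Label count: $\tau=S/(10n)$.** Here $D\ge2nT$ for large $T$. Condition on the features, the noise, and the policy's random seed, all of which are independent of $c$. The labels then depend on $c$ only through $\Pi c$, for some orthogonal projection $\Pi$ of rank $nT$. On the range of $\Pi$, this vector has covariance $I/3$. Hence

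$$\mathsf h(\Pi c)\le\frac D4\log\frac{2\pi\mathrm e}3<D\log2 .$$

By the chain rule, $\mathsf h((I-\Pi)c\mid\Pi c)\ge0$. It follows that $\mathbb E|c-\hat c|^2\ge(D-nT)/(2\pi\mathrm e)\ge D/40$.

**Conclusion.** These three bounds and (8) prove the lower bounds in (a) and (b). For (c), take $\Sigma$ from Theorem 4. That theorem, (8), and (2) give

$$\mathcal R_K(\Sigma)\gtrsim\max(\tau_K,s_1)^2\Delta^2\gtrsim(S_M\Delta/K)^2 .$$

Combining this with $\mathcal R_K\gtrsim F$ completes the proof. ∎
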